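\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mc}{\mathcal}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
\textbf{The Largest Gain from a Crossover Design with Unknown Carryover:\\
Treatment Regimes in a Random-Effects Model at High Correlation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Crossover trials have been proposed for estimating individualized treatment regimes, even when the first treatment carries over into later periods. We ask how much such a trial can gain over a parallel trial when the carryover is an unknown additive function of the covariates. We assume a random patient effect, normal within-patient errors, uniform covariates, a parametric threshold-type treatment contrast, and mean functions that can be estimated faster than $n^{-1/4}$. The gain is the large-sample ratio of the local minimax regrets of the two designs. It equals one if and only if the patient effect is normal. As the intraclass correlation $\rho$ tends to one, its supremum over all patient-effect distributions in the $2\times2$ design is asymptotic to
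$$\left[\frac{\log\{1/(1-\rho)\}}{2(1-\rho)}\right]^{1/2},$$
roughly the square root of the classical gain without carryover. Over log-concave distributions the supremum tends to $\sqrt2$. We obtain both limits for any fixed number of periods and give examples that attain them. The proofs rest on two sharp bounds for the decay of Fisher information under Gaussian smoothing.
\end{abstract}

\section{Introduction}

An individualized treatment regime (ITR) chooses a treatment from a patient's characteristics. An estimated ITR is judged by its regret, the mean outcome lost by following it instead of the optimal ITR (Qian and Murphy, 2011; Zhao et al., 2012). Regret depends on the design of the trial as well as on the analysis, so it is useful to know the most that a change of design can achieve.

A crossover trial measures each patient under both treatments. With two periods, intraclass correlation $\rho$ and no carryover, the usual analysis is as precise as that of a parallel trial with $2/(1-\rho)$ times as many patients. Nguyen et al.\ (2019) bring this design to ITR estimation with crossover generalized outcome weighted learning (GOWL). They allow an unknown, covariate-dependent carryover effect, and their simulations favor the crossover design even when that effect is present. Their theory concerns consistency and does not address the size of the advantage.

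Carryover has a long literature. Grizzle (1965) falls back on the first period when carryover is detected; Brown (1980), Freeman (1989), and Liu and Zhang (2026) show the weaknesses of testing for it; Willan and Pater (1986) and Shi and Ye (2024) find how small it must be for the crossover design to keep its advantage. When nothing is known about its size, normal theory says that the second period adds no information about the direct treatment effect.

That conclusion depends on normality. In this paper, we keep the usual model with a random patient effect and normal within-patient errors, but let the patient effect have any distribution with finite variance. Under the conditions of Section 2.2, which include additive carryover, a parametric treatment contrast and sufficiently estimable mean functions, we find the largest possible gain over a parallel trial as $\rho\to1$, including the constant. With $V=1/(1-\rho)$ and a fixed number $T$ of periods, it is asymptotic to
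$$T^{-1}\{2(T-1)V\log V\}^{1-1/T}.$$
If the patient effect is log-concave, as the normal, logistic, exponential and uniform distributions are, the largest gain tends to $\sqrt T$. Each statement combines a bound for all methods with an example that attains it.

The reduction from regret to Fisher information uses standard tools. The information formula is a case of the one that Park and Simar (1994) give for panel data, and Azriel, Rinott, and Posch (2021) give related regret expansions for linear regimes. Our contribution is the solution of the two extremal problems that result. The closest earlier results concern Fisher information along the heat flow. The log-convexity theorem of Ledoux, Nair, and Wang (2021) yields the right order in the first problem, with a constant that is too large by $\sqrt{2e}$ when $T=2$. The concavity theorem of Toscani (2015) yields $T$ in the second problem, where we obtain $\sqrt T$. To our knowledge, both sharp limits are new.

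Section 2 sets out the model and computes its minimax regret. Section 3 states the two main theorems, Section 4 gives the extremal examples, and Section 5 discusses their scope. Proofs are in the Appendix.

\section{Methodology}

We first recall how crossover GOWL handles carryover. We then define the minimax regret and give an estimator that attains it.

\subsection{Existing Methods}

A patient with covariates $X$ receives $A_1\in\{-1,1\}$ and then $A_k=(-1)^{k-1}A_1$ in periods $k=2,\ldots,T$. The outcomes are
\begin{equation}
Y_k=\mu(X)+A_kc(X)+\delta_{k,A_1}(X)1\{k\ge2\}+\epsilon_k. \label{model}
\end{equation}
For $T=2$ this is the model of Nguyen et al.\ (2019), and for $T=1$ it is a parallel trial. The optimal ITR is $D_0=\sign(c)$, and the regret of a regime $D$ is
$$\mathrm{Reg}(D)=2E\left[|c(X)|1\{D(X)\ne D_0(X)\}\right].$$

Let $g_k(x,a)=E[Y_k\mid X=x,A_1=a]$. Crossover GOWL fits $g_1$, obtains $\widehat\delta$ by regressing $Y_2-\widehat g_1(X,-A_1)$ on $(X,A_1)$, and passes the reward $\widehat R=Y_1-Y_2+\widehat\delta$ to a weighted classifier. Suppose both regressions are least squares fits in one linear space that is closed under $a\mapsto-a$. The fit of $\widehat R$ in that space is then $\widehat g_1(X,A_1)-\widehat g_1(X,-A_1)$, in which $Y_2$ has cancelled. The estimator below avoids this cancellation by transforming a residual nonlinearly.

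\subsection{Minimax Regret under Unknown Carryover}

We observe $n$ independent patients. Write $x=(x_1,x_{-1})$, and let $\|\cdot\|$ be the $L_2$ norm under the distribution of $(X,A_1)$. We assume the following.
\begin{enumerate}
\item \textit{Design.} $X$ is uniform on $[-1,1]^p$, and $A_1$ is an independent fair sign.
\item \textit{Errors.} $\epsilon_k=U+e_k$, where $U,e_1,\ldots,e_T$ are independent of each other and of $(X,A_1)$. The patient effect $U\sim G$ has mean zero and finite variance. The $e_k$ are standard normal, which fixes the unit of measurement.
\item \textit{Contrast.} $c(x)=\theta^\top b(x)$, where $b(x)=(x_1,1,b_3(x_{-1}),\ldots,b_q(x_{-1}))^\top$ is known and bounded, and $\Sigma=E[bb^\top]$ is nonsingular. We work near a point $\theta^0$ with $\theta_1^0\ne0$, so $c(x)=\theta_1\{x_1-\tau_\theta(x_{-1})\}$ for a threshold $\tau_\theta$. With $\tau^0=\tau_{\theta^0}(X_{-1})$, we have $P(|\tau^0|=1)=0<P(|\tau^0|<1)$.
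\item \textit{Unknown carryover.} $(\mu,\delta)$ lies in a uniformly bounded class $\mc C$. For some $(\mu^0,\delta^0)$, the class contains $(\mu^0,\delta)$ whenever $\delta_{k,a}=\delta_{k,a}^0+a\,h_k^\top b$ with $h_2,\ldots,h_T$ near zero.
\item \textit{Estimable means.} Each $g_k$ has a uniformly bounded estimator, computed from the observations of $(X,A_1,Y_k)$ without knowledge of $G$, such that $E\|\widehat g_k-g_k\|^4=o(1/n)$ uniformly over $\mc C$ and over $\theta$ near $\theta^0$.
\end{enumerate}
Any estimator with root mean squared error $o(n^{-1/4})$ can be modified to satisfy Assumption 5; see Appendix A. The assumption therefore holds if the $g_k$ lie in a fixed finite-dimensional space, or in a H\"older ball of smoothness greater than $p/2$.

Define the local minimax regret
$$\mc M_{n,T}(G)=\inf_{\widehat D}\ \sup_{|\theta-\theta^0|\le1/\log n,\ (\mu,\delta)\in\mc C}E\,\mathrm{Reg}(\widehat D).$$
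The infimum is over all estimated regimes, including those that use $G$. Let $Z$ be standard normal and independent of $U$. For $u>0$, let $f_u$ be the density of $U+\sqrt uZ$, and let $I(u)=\int (f_u')^2/f_u$ be its Fisher information.

For the estimator, fix a sequence $\psi_1,\psi_2,\ldots$ in $C_c^\infty(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\sup|\psi|+\sup|\psi'|$. Write $\overline Y=T^{-1}\sum_kY_k$.

\begin{algorithm}
\caption{Estimating the ITR, with tuning integer $N\ge3$}
Split the patients into three groups, the first two of size $\lfloor n/N\rfloor$. Let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the second and third groups.\\
Fit $\widehat g_1,\ldots,\widehat g_T$ in the first group. For the other patients, set $\widehat\zeta=\overline Y-T^{-1}\sum_k\widehat g_k(X,A_1)$.\\
Let $\widehat d_j=\mathbb P_2\psi_j'(\widehat\zeta)$. Among $j\le N$ with $\widehat d_j\ge1/N$, minimize $\mathbb P_2\psi_j(\widehat\zeta)^2/\widehat d_j^{\,2}$ and set $\widehat\psi=\psi_j/\widehat d_j$. If there is no such $j$, set $\widehat\psi=0$.\\
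Put $\widehat r=Y_1-\widehat g_1(X,A_1)-\widehat\zeta+\widehat\psi(\widehat\zeta)$ and $\widehat\theta=\Sigma^{-1}\{E_{X,A_1}[A_1b\,\widehat g_1]+\mathbb P_3[A_1b\,\widehat r\,]\}$. Return $\widehat D=\sign(\widehat\theta^\top b)$.
\end{algorithm}

\begin{lem}\label{regret}
Under Assumptions 1--5, for every $T\ge1$,
$$\lim_{n\to\infty}n\mc M_{n,T}(G)=C_0v_T(G),\qquad v_T(G)=\frac1{I(1/T)}+1-\frac1T.$$
Here $C_0=E[b_*^\top\Sigma^{-1}b_*1\{|\tau^0|<1\}]/(2|\theta_1^0|)>0$, with $b_*=b(\tau^0,X_{-1})$. The lower bound needs only Assumptions 1--4. Algorithm 1, which does not use $G$, attains the limit as $n\to\infty$ and then $N\to\infty$.
\end{lem}

\section{Theoretical Results}

We define the gain of the crossover design as
\begin{equation}
\mc E_T(G)=\frac{v_1(G)}{v_T(G)}=\frac{1/I(1)}{1/I(1/T)+1-1/T}. \label{gain}
\end{equation}
Under Assumptions 1--5 it equals $\lim_n\mc M_{n,1}/\mc M_{n,T}$. A large parallel trial thus needs $\mc E_T(G)$ times as many patients to match the crossover trial, when both are analyzed optimally.

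We use the classical identities (McKean, 1966)
\begin{equation}
I(u)=\int\kappa_uf_u,\qquad I'(u)=-\int\kappa_u^2f_u,\qquad\text{where }\kappa_u=-(\log f_u)''. \label{mckean}
\end{equation}
They give $(1/I)'\ge1$, with equality only when $\kappa_u$ is constant. Hence $\mc E_T(G)\ge1$ for $T\ge2$, with equality if and only if $G$ is normal or degenerate. This is the inequality of Stam (1959), and the comparison of the two designs mirrors its data processing proof by Zamir (1998).

Our question is how large $\mc E_T$ can be. Let $V=1+\Var(U)=1/(1-\rho)$, and let $\Gamma_T(V)$ be the supremum of (\ref{gain}) over all $G$ with mean zero and variance $V-1$.

\begin{thm}\label{general}
For each fixed $T\ge2$, as $V\to\infty$,
$$\Gamma_T(V)\sim\frac1T\{2(T-1)V\log V\}^{1-1/T}.$$
In particular, $\Gamma_2(V)\sim(V\log V/2)^{1/2}$. The lattice distributions of Section 4 attain this value asymptotically.
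\end{thm}

The Cram\'er--Rao inequality gives $I(1)\ge1/V$. The main step toward Theorem \ref{general} bounds the information at a lower noise level by the excess of $I(1)$ over this minimum.

\begin{lem}\label{key}
Fix $t\in(0,1)$ and $B>0$. Suppose that $U$ has mean zero and variance $V-1$, and that $I(1)=(1+\alpha)/V$ with $0\le\alpha\le B$. Then, uniformly over such $U$ as $V\to\infty$,
$$I(t)\le\{\alpha^t+o(1)\}V^{-t}(2\log V)^{1-t}.$$
\end{lem}

The proof shows that the leading contribution to the bound comes from two narrow bands of frequencies near $\pm\sqrt{\log V}$. Because $G$ is a positive measure, neither band can carry more spectral mass than the band at zero, to first order. This is the source of the constant 2.

A shape restriction changes the answer. Let $\Gamma_T^{\rm lc}(V)$ be the same supremum taken over distributions with a log-concave density.

\begin{thm}\label{logconcave}
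For each fixed $T\ge2$, we have $\Gamma_T^{\rm lc}(V)\le T$ for all $V>1$, and
$$\lim_{V\to\infty}\Gamma_T^{\rm lc}(V)=\sqrt T.$$
Uniform patient effects attain the limit.
\end{thm}

Here the main step is the bound $-uI'(u)/I(u)\le1/2+o(1)$, which holds uniformly over log-concave $G$ and $0<u\le1$. Theorem \ref{general} and Lemma \ref{key} are proved in Appendix B, and Theorem \ref{logconcave} in Appendix C.

\section{Examples}

\textit{Normal patient effects.} The simulations of Nguyen et al.\ (2019) use uniform covariates, the contrasts $1.12(0.3-X_1-X_2)$ and $1.15(X_1-1.25X_2^2)$, and bivariate normal errors with correlation $1/2$. After rescaling, these satisfy Assumptions 1--3 with $G$ normal, so $v_2=v_1$. If the carryover is unknown in the sense of Assumption 4, no crossover method improves on the limiting minimax regret of the parallel trial in these settings. This is compatible with their findings, which compare particular estimators at fixed parameters and finite sample sizes.

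\textit{Uniform patient effects.} If $U$ is uniform on a long interval, the information about location comes from the two ends of the interval. Averaging $T$ periods sharpens each end by a factor $\sqrt T$, and $I(1/T)/I(1)\to\sqrt T$. With two periods, the limiting saving is $1-2^{-1/2}$, or about 29\% of the patients. By Theorem \ref{logconcave}, no log-concave family does better as $\rho\to1$.

\textit{Lattice patient effects.} For large $V$, let $\omega>1$ solve
\begin{equation}
2\omega^2e^{-\omega^2}=\frac1{(T-1)V}. \label{omega}
\end{equation}
Let $U$ take the values $z\in(2\pi/\omega)\mathbb Z$ with probabilities proportional to $e^{-z^2/(2S)}$, where $S$ is chosen so that $\Var(U)=V-1$. The noise of one period almost erases the lattice, and $I(1)$ is of order $1/V$. The patient mean retains a much larger ripple, whose phase locates the mean response. The gain then diverges, although the ratio of the joint density of $(\epsilon_1,\ldots,\epsilon_T)$ to a normal density tends uniformly to one; see (\ref{ripple}).

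\begin{table}[h!]
\centering
\caption{Gain of the $2\times2$ design over a parallel design as $V=1/(1-\rho)\to\infty$. The last row is the classical variance ratio.}
\begin{tabular}{lll}
\hline
Carryover & Patient effect & Gain\\
\hline
Unknown & Normal & $1$\\
Unknown & Uniform (best log-concave) & $\sqrt2+o(1)$\\
Unknown & Lattice (best overall) & $\{1+o(1)\}(V\log V/2)^{1/2}$\\
Known to be absent & Normal & $2V$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

These results put limits on the advantage of crossover designs under unknown carryover. In our model, the advantage exists for every non-normal patient effect, and it can be approached without knowing the distribution of that effect. With two periods and high correlation, it is at most about the square root of the advantage without carryover. A gain greater than the number of periods, which is what a saving in total measurements requires, is impossible for log-concave patient effects.

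The scope of the results is limited in several ways. We let $n\to\infty$ before $\rho\to1$, and we do not determine how many patients are needed to realize the gain. The gain relies on carryover being a shift and on the error distribution being the same for all covariate values and both sequences. The contrast is parametric, whereas crossover GOWL searches a kernel class. Our normal within-patient errors follow the simulations of Nguyen et al.\ (2019), while their consistency theory assumes bounded outcomes.

Two questions remain. We have not proved that $\Gamma_T^{\rm lc}(V)\le\sqrt T$ at every finite $V$. It would also be useful to know how the exponent $1-1/T$ changes when the within-patient errors are not normal.

\begin{thebibliography}{99}\small
\bibitem{a} Azriel, D., Rinott, Y., and Posch, M. (2021). Optimal designs for the development of personalized treatment rules. arXiv:2102.07093.
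\bibitem{b} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \textit{Comm. Pure Appl. Math.} 14, 187--214.
\bibitem{c} Bickel, P. J. (1982). On adaptive estimation. \textit{Ann. Statist.} 10, 647--671.
\bibitem{d} Brown, B. W. (1980). The crossover experiment for clinical trials. \textit{Biometrics} 36, 69--79.
\bibitem{e} Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. \textit{Conference on Learning Theory}.
\bibitem{f} Freeman, P. R. (1989). The performance of the two-stage analysis of two-treatment, two-period crossover trials. \textit{Statist. Med.} 8, 1421--1432.
\bibitem{g} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1, 59--79.
\bibitem{h} Grizzle, J. E. (1965). The two-period change-over design and its use in clinical trials. \textit{Biometrics} 21, 467--480.
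\bibitem{i} Huber, P. J. (1964). Robust estimation of a location parameter. \textit{Ann. Math. Statist.} 35, 73--101.
\bibitem{j} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \textit{Pacific J. Math.} 13, 1251--1279.
\bibitem{k} Ledoux, M., Nair, C., and Wang, Y. N. (2021). Log-convexity of Fisher information along heat flow. \textit{IEEE International Symposium on Information Theory}.
\bibitem{l} Liu, S. and Zhang, J. L. (2026). Analyzing within-subject experiments: identification, testing, and sensitivity. arXiv:2608.26606.
\bibitem{m} McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \textit{Arch. Rational Mech. Anal.} 21, 343--367.
\bibitem{n} Nguyen, C. T., Luckett, D. J., Kahkoska, A. R., Shearrer, G. E., Spruijt-Metz, D., Davis, J. N., and Kosorok, M. R. (2019). Estimating individualized treatment regimes from crossover designs. arXiv:1902.05499.
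\bibitem{o} Park, B. U. and Simar, L. (1994). Efficient semiparametric estimation in a stochastic frontier model. \textit{J. Amer. Statist. Assoc.} 89, 929--936.
\bibitem{p} Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \textit{Ann. Statist.} 39, 1180--1210.
\bibitem{q} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \textit{Ann. Math. Statist.} 24, 130--132.
\bibitem{r} Shi, D. and Ye, T. (2024). Behavioral carry-over effect and power consideration in crossover trials. arXiv:2302.01246.
\bibitem{s} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \textit{Information and Control} 2, 101--112.
\bibitem{t} Toscani, G. (2015). A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI. \textit{Physica A} 432, 35--42.
\bibitem{u} Willan, A. R. and Pater, J. L. (1986). Carryover and the two-period crossover clinical trial. \textit{Biometrics} 42, 593--599.
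\bibitem{v} Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. \textit{IEEE Trans. Inform. Theory} 44, 1246--1250.
\bibitem{w} Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \textit{J. Amer. Statist. Assoc.} 107, 1106--1118.
\bibitem{x} Zou, J., Fan, L., Gao, J., and Wang, J. (2026). A hexagonal counterexample to log-convexity of Fisher information along the heat flow. arXiv:2605.18081.
\end{thebibliography}

\section*{Appendix}

We write $\phi_u$ for the $N(0,u)$ density, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function. We set $t=1/T$, except in Lemma \ref{key}, where $t\in(0,1)$ is arbitrary. Notation introduced in an appendix is local to it.

\subsection*{Appendix A}

\noindent\textit{On Assumption 5.} Suppose an estimator has root mean squared error $o(n^{-1/4})$. Truncate it at a bound for $g_k$ and fit it on five disjoint subsamples. Keep the fit whose distance to its second nearest other fit is smallest. By the triangle inequality, its error is at most three times the median of the five errors. If each fit has mean squared error at most $r^2$, that median exceeds $z$ with probability at most $10(r/z)^6$. Its fourth moment is therefore $O(r^4)=o(1/n)$. This is the usual median-of-means device.

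\vspace{\baselineskip}
\noindent\textit{Proof of Lemma \ref{regret}.} By reflecting $x_1$ if necessary, take $\theta_1^0>0$. Note that $\nabla_\theta\tau_\theta=-b_*/\theta_1^0$ at $\theta^0$. Let $\zeta=U+\overline e$. It has density $f_t$ and is independent of $(e_k-\overline e)_{k\le T}$.

\textit{Lower bound.} The Fisher information for shifting $(\epsilon_1,\ldots,\epsilon_T)$ in a direction $w$ is
$$\overline w^2I(t)+\sum_k(w_k-\overline w)^2.$$
Choose $w_1=1$ and $w_2=\cdots=w_T$ so that $\overline w=1/\{I(t)v_T\}$. For $T\ge2$ the sum equals $(1-\overline w)^2/(1-t)=(1-t)/v_T^2$, so the information is $1/v_T$. This also holds for $T=1$.

Consider the submodel
$$\theta=\theta^0+h,\qquad\mu=\mu^0,\qquad\delta_{k,a}=\delta^0_{k,a}+a\{w_k-(-1)^{k-1}\}h^\top b,$$
which Assumption 4 permits for small $h$. It shifts the outcome vector by $A_1h^\top b(X)w$, so the information matrix of the sample is $n\Sigma/v_T$. Give $h$ a smooth prior on $\{|h|\le1/\log n\}$ with Fisher information $O(\log^2n)$.

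Fix $x_{-1}$ with $|\tau_{\theta^0}(x_{-1})|<1$. For large $n$, $|\tau_\theta(x_{-1})|<1$ on the support of the prior. For any regime $\widehat D$, let $\widehat\tau+1$ be the length of $\{x_1\in[-1,1]:\widehat D(x)=-1\}$. Since $c$ increases in $x_1$, replacing this set by $[-1,\widehat\tau]$ cannot increase regret. The regret conditional on $x_{-1}$ is thus at least $\theta_1(\widehat\tau-\tau_\theta)^2/2$. The van Trees inequality (Gill and Levit, 1995), applied in the direction $\Sigma^{-1}b_*$, gives
$$\liminf_n nE(\widehat\tau-\tau_\theta)^2\ge v_T\,b_*^\top\Sigma^{-1}b_*/(\theta_1^0)^2,$$
where the expectation includes the prior. Integrating over $x_{-1}$ and applying Fatou's lemma proves the lower bound.

\textit{Upper bound.} We follow the sample splitting approach to adaptive estimation (Bickel, 1982). Put $d_j=E\psi_j'(\zeta)$ and
$$J_N=\min\{E\psi_j(\zeta)^2/d_j^2:\ j\le N,\ d_j>1/N\}.$$
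Since $I(t)=\sup_{\psi\in C_c^1}\{E\psi'(\zeta)\}^2/E\psi(\zeta)^2$ (Huber, 1964), we have $J_N\to1/I(t)$. Fix $N$ so large that the set defining $J_N$ is nonempty. Constants below may depend on $N$ and $G$, and all bounds are uniform in $(\theta,\mu,\delta)$.

Let $\Delta=T^{-1}\sum_k(g_k-\widehat g_k)$ and $\varepsilon_n=\max_{j\le N}|\widehat d_j-d_j|$. Then $\widehat\zeta=\zeta+\Delta$, and Assumption 5 gives $E\varepsilon_n^4\le C(E\|\Delta\|^4+n^{-2})=o(1/n)$. Write $E_*$ for expectation given the first two groups. We have
$$|E_*\widehat\psi'(\zeta)-1|\le C\varepsilon_n,\qquad E_*\widehat\psi(\zeta)^2\le J_N+o_P(1).$$
The first bound also covers the case $\widehat\psi=0$, because $\varepsilon_n$ is then bounded away from zero. The function $\widehat\psi$ and its first two derivatives are bounded by a constant, and
$$\widehat r=(g_1-\widehat g_1)+(e_1-\overline e)+\widehat\psi(\zeta+\Delta)-\Delta.$$
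Now $E[A_1b\,g_1]=\Sigma\theta$ and $E[A_1b]=0$. A Taylor expansion therefore gives
$$|E_*\widehat\theta-\theta|=\left|\Sigma^{-1}E_*\left[A_1b\{\widehat\psi(\zeta+\Delta)-\Delta\}\right]\right|\le C(\varepsilon_n\|\Delta\|+\|\Delta\|^2),$$
whose mean square is $o(1/n)$. Also, $\widehat r$ differs from $e_1-\overline e+\widehat\psi(\zeta)$ by a term tending to zero in $L_2$, and $\Var(e_1-\overline e)=1-t$. It follows that
$$nE(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\preceq\left\{\frac{1-t+J_N}{1-2/N}+o(1)\right\}\Sigma^{-1}.$$
Since $E_*\widehat r^{\,4}\le C$, we have $E|\widehat\theta-E_*\widehat\theta|^4=O(n^{-2})$. Hence $P(|\widehat\theta-\theta|>\eta)=o(1/n)$ for each $\eta>0$. Regret is bounded, so this event is negligible. Off it, for small $\eta$ and large $n$,
$$\mathrm{Reg}(\widehat D)\le\frac{\theta_1}2E_X\left[(\tau_{\widehat\theta}-\tau_\theta)^21\{|\tau^0|\le1+C\eta\}\right],$$
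and $\tau_{\widehat\theta}-\tau_\theta=\{-b_*/\theta_1^0+O(\eta)\}^\top(\widehat\theta-\theta)$. Take expectations, and let $n\to\infty$, $\eta\to0$ and $N\to\infty$ in that order. \qed

\subsection*{Appendix B}

\noindent\textit{Proof of Lemma \ref{key}.} Set $\ell=\log V$, $L=\ell^2$ and $\eta=(1-t)/4$. All error terms are uniform in $G$, with constants depending only on $t$ and $B$.

\textit{Step 1: a local spectral representation.} For $u\in\{t,1\}$, let
$$w_u=\phi_{(L-u)/2},\qquad a_u=\frac{Lu}{L-u},\qquad\beta_u=\frac L{\sqrt{\pi(L-u)}}.$$
Then $a_u\ge u$ and $\beta_t\le\beta_1=O(\ell)$. Fix $y\in\mathbb R$. Let $h_u$ be a linear combination of $f_u$, $f_u'$ and $1$, with real coefficients that do not depend on $u$. The function $h_L=h_u*\phi_{L-u}$ is entire, and completing the square gives
$$\int h_u(z)\phi_{L-u}(z-y)e^{i\lambda(z-y)}dz=e^{-(L-u)\lambda^2/2}h_L\{y+i(L-u)\lambda\}.$$
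Apply Plancherel's theorem and substitute $(L-u)\lambda=L\xi$ to obtain
\begin{equation}
\int h_u(z)^2w_u(z-y)dz=\beta_u\int|\widetilde h(\xi)|^2e^{-a_u\xi^2}d\xi, \label{plancherel}
\end{equation}
where $\widetilde h(\xi)=e^{-L\xi^2/2}h_L(y+iL\xi)$ does not depend on $u$. The map $h\mapsto\widetilde h$ is a form of the transform of Bargmann (1961).

Let $E_y$ denote expectation given $U+\sqrt LZ=y$, and let $\chi_y(\xi)=E_ye^{i\xi(U-y)}$. The transforms of $1$, $f_u/f_L(y)$ and $f_u'/f_L(y)$ are, respectively,
\begin{equation}
e^{-L\xi^2/2},\qquad\chi_y(\xi),\qquad-i\xi\chi_y(\xi)+L^{-1}E_y\left[(U-y)e^{i\xi(U-y)}\right]. \label{transforms}
\end{equation}

\textit{Step 2: the set where $f_1$ is nearly flat.} We have $\int\{(\sqrt{f_u})'\}^2=I(u)/4$, and $I$ is decreasing. Convexity of squared Hellinger distance therefore gives
\begin{equation}
\int(\sqrt{f_u}-\sqrt{f_L})^2\le LI(1)/4=O(L/V),\qquad1\le u\le L. \label{hellinger}
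\end{equation}
Let $\Omega(y)=\sup_{|z-y|\le L}|\sqrt{f_1(z)}-\sqrt{f_L(y)}|$. For $|z-y|\le L$, the Cauchy--Schwarz inequality bounds $|\sqrt{f_1(z)}-\sqrt{f_1(y)}|^2$ by $L\int_{y-L}^{y+L}\{(\sqrt{f_1})'\}^2$. Together with (\ref{hellinger}), this yields $\int\Omega^2=O(L^2/V)$. Define
$$\mc Y=\left\{y:\ |y|\le V^{1-\eta},\ f_L(y)\ge V^{-2},\ \Omega(y)\le V^{-\eta}\sqrt{f_L(y)}\right\}.$$
The variance of $f_L$ is at most $2V$. Chebyshev's and Markov's inequalities bound the mass of $\mc Y^c$ under $f_L$, and (\ref{hellinger}) transfers the bound to $f_u$:
\begin{equation}
\int_{\mc Y^c}f_u=O(L^2V^{2\eta-1})=O(L^2V^{-(1+t)/2}),\qquad1\le u\le L. \label{bad}
\end{equation}
For $y\in\mc Y$, we have $E_y\exp\{(U-y)^2/(2L)\}=(2\pi L)^{-1/2}/f_L(y)\le V^2$. Jensen's inequality then gives
\begin{equation}
L^{-1}E_y|U-y|\le2\ell^{-1/2}. \label{moment}
\end{equation}

\textit{Step 3: $f_t$ is also nearly flat there.} For $y\in\mc Y$, put
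$$P_u(y)=\int\{f_u(z)/f_L(y)-1\}^2w_u(z-y)dz.$$
The range $|z-y|>L$ contributes $O(V^4e^{-L})$ to $P_1(y)$, so the definition of $\mc Y$ gives $P_1(y)=O(V^{-2\eta})$. The transform of $f_u/f_L(y)-1$ is bounded by 2. Splitting (\ref{plancherel}) at $\xi^2=\eta\ell/2$, and using $a_1-a_t\le2$, we find
$$P_t(y)\le V^\eta P_1(y)+4\beta_t\int_{\xi^2>\eta\ell/2}e^{-t\xi^2}d\xi=O(V^{-t\eta/3}).$$
By (\ref{plancherel}), (\ref{transforms}) and (\ref{moment}), we also have $\int\{f_t'(z)/f_L(y)\}^2w_t(z-y)dz=O(\ell)$. On the interval $|z-y|\le L^{2/3}$, the weight satisfies $w_t(z-y)\ge V^{-o(1)}$. On any interval of length at least one, $\sup h^2\le\int h^2+2\{\int h^2\int (h')^2\}^{1/2}$. Applying this to $h=f_t/f_L(y)-1$ shows that
\begin{equation}
f_t(z)=\{1+o(1)\}f_L(y)\quad\text{uniformly for }y\in\mc Y,\ |z-y|\le L^{2/3}. \label{flat}
\end{equation}

\textit{Step 4: comparison with Fisher information.} For $u\in\{t,1\}$, define
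$$Q_u=\int_{\mc Y}f_L(y)\int\left\{\frac{f_u'(z)}{f_L(y)}+\frac yV\right\}^2w_u(z-y)\,dz\,dy.$$
Let $s_u=f_u'/f_u$. Integration by parts gives $\int\{s_1(z)+z/V\}^2f_1(z)dz=I(1)-1/V=\alpha/V$. For $y\in\mc Y$ and $|z-y|\le L$, the ratio $r=f_1(z)/f_L(y)$ is $1+o(1)$, and
$$\frac{f_1'(z)}{f_L(y)}+\frac yV=r\left\{s_1(z)+\frac zV\right\}+\frac{y-rz}V,\qquad|y-rz|\le o(1)|y|+2L.$$
The range $|z-y|>L$ again contributes $O(V^4e^{-L})$. Since $\int y^2f_L\le2V$, Minkowski's inequality gives
\begin{equation}
Q_1\le\{\alpha+o(1)\}/V. \label{Qone}
\end{equation}

Next, write
$$I(t)=\iint s_t(z)^2f_t(z)w_t(z-y)\,dz\,dy.$$
The range $|z-y|>L^{2/3}$ contributes $o(1)I(t)$. Under the joint density $f_t(z)w_t(z-y)$, the marginal density of $y$ is $f_{(L+t)/2}$. Each moment of $s_t$ is bounded uniformly in $G$, because $s_t(U+\sqrt tZ)=-t^{-1/2}E[Z\mid U+\sqrt tZ]$. As $(1+t)/2>t$, H\"older's inequality and (\ref{bad}) show that the range $y\notin\mc Y$ contributes $o(V^{-t})$. On the remaining range we use (\ref{flat}) and Minkowski's inequality. The result is
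\begin{equation}
I(t)\le\{1+o(1)\}\left\{\sqrt{Q_t}+O(V^{-1/2})\right\}^2+o(V^{-t}). \label{Qt}
\end{equation}

\textit{Step 5: the mass of a frequency band.} By (\ref{transforms}) and (\ref{moment}), for $y\in\mc Y$ the transform of $f_u'/f_L(y)+y/V$ is
$$\Psi_y(\xi)=-i\xi\chi_y(\xi)+O(\ell^{-1/2}),$$
uniformly in $\xi$. Let $\nu$ be the symmetric measure with density $\beta_1\int_{\mc Y}|\Psi_y(\xi)|^2f_L(y)dy$. Then (\ref{plancherel}) gives
$$Q_1=\int e^{-a_1\xi^2}d\nu,\qquad Q_t\le\int e^{-t\xi^2}d\nu.$$
Let $W$ be the difference of two independent copies of $U$ under $E_y$, so that $|\chi_y(\xi)|^2=E_ye^{i\xi W}$. For every $\omega$,
$$\int|\chi_y(\xi)|^2e^{-a_1(\xi-\omega)^2}d\xi=\sqrt{\pi/a_1}\,E_y\left[\cos(\omega W)e^{-W^2/(4a_1)}\right].$$
This is largest at $\omega=0$. By (\ref{plancherel}), its value there is at most $\{1+\sqrt{P_1(y)}\}^2/\beta_1=\{1+o(1)\}/\beta_1$. Since $a_1\le2$ and $\beta_1=O(\ell)$, Minkowski's inequality gives, uniformly for $\omega\ge0$ and $0<d\le1$,
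\begin{equation}
\nu([\omega,\omega+d])^{1/2}\le\{1+o(1)\}(\omega+d)e^{d^2}+O(1). \label{band}
\end{equation}

\textit{Step 6: conclusion.} Split $\int e^{-t\xi^2}d\nu$ at $\omega_0=\sqrt\ell$ and $\omega_1=\sqrt\ell+\ell^{-1/4}$. The range $|\xi|\le\omega_0$ contributes at most $e^{(a_1-t)\ell}Q_1=O(V^{-t})$. Summing (\ref{band}) over unit intervals shows that $|\xi|\ge\omega_1$ contributes $O(\ell e^{-t\omega_1^2})=o(V^{-t})$.

The two remaining bands have total mass at most $\{2+o(1)\}\ell$, by (\ref{band}) with $d=\ell^{-1/4}$. On them $a_1\xi^2=\xi^2+o(1)$, so H\"older's inequality bounds their contribution by $\{1+o(1)\}Q_1^t(2\ell)^{1-t}$. With (\ref{Qone}), this gives
$$Q_t\le\{\alpha^t+o(1)\}V^{-t}(2\ell)^{1-t}.$$
The lemma now follows from (\ref{Qt}). \qed

\vspace{\baselineskip}
\noindent\textit{Proof of Theorem \ref{general}.} Write $\ell=\log V$ and $I(1)=(1+\alpha)/V$, so that $\alpha\ge0$.

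\textit{Upper bound.} From (\ref{gain}), $\mc E_T\le I(t)/I(1)$. If $\alpha\le B$, Lemma \ref{key} gives
$$\mc E_T\le\left\{\frac{\alpha^t}{1+\alpha}+o(1)\right\}(2V\ell)^{1-t}.$$
The fraction is largest at $\alpha=1/(T-1)$, where it equals $(T-1)^{1-t}/T$. This is the claimed bound.

For $\alpha>B$ we use the theorem of Ledoux, Nair, and Wang (2021): for a real random variable $U$, the function $\log I(u)$ is convex on $(0,\infty)$. Take $u=1/\ell$, which is less than $t$ for large $V$. Since $I(u)\le1/u$,
$$\frac{I(t)}{I(1)}\le\left\{\frac{I(u)}{I(1)}\right\}^{(1-t)/(1-u)}\le\left(\frac{V\ell}{1+B}\right)^{(1-t)/(1-u)}\sim\left(\frac{eV\ell}{1+B}\right)^{1-t}.$$
For a large enough constant $B$, this is smaller than the claimed bound.

\textit{Attainment.} We use the lattice distribution of Section 4. Nearly flat periodic perturbations are also used by Zou et al.\ (2026), to show that log-convexity is sharp. By (\ref{omega}), $\omega^2\sim\ell$. Poisson summation gives $\Var(U)=S+o(1)$ uniformly for $S\in[V-2,V]$, so some $S$ in this interval has $\Var(U)=V-1$.

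For $u\in\{t,1\}$, put $r_u=S/(S+u)$. Poisson summation also gives
\begin{equation}
f_u(z)=C\phi_{S+u}(z)\{1+R_u(z)\},\qquad R_u(z)=2\sum_{j\ge1}e^{-j^2\omega^2ur_u/2}\cos(j\omega r_uz), \label{ripple}
\end{equation}
with $C\to1$. Since $\omega^2(1-r_u)\to0$, we have, uniformly in $z$,
$$R_u(z)\to0,\qquad R_u'(z)=-2\omega e^{-\omega^2u/2}\{\sin(\omega r_uz)+o(1)\}.$$
Square the identity $f_u'/f_u+z/(S+u)=R_u'/(1+R_u)$ and integrate against $f_u$. The mean of $\sin^2(\omega r_uz)$ tends to $1/2$, so
$$I(u)=\frac{1+o(1)}V+\{2+o(1)\}\omega^2e^{-\omega^2u}.$$
With $\alpha_*=1/(T-1)$, equation (\ref{omega}) now gives
$$I(1)\sim(1+\alpha_*)/V,\qquad I(t)\sim(\alpha_*/V)^t(2\ell)^{1-t}.$$
As $I(t)\to0$, we have $\mc E_T\sim I(t)/I(1)$, which matches the upper bound. \qed

\subsection*{Appendix C}

\noindent\textit{Proof of Theorem \ref{logconcave}.} Let $G$ have a log-concave density, and fix $u\in(0,1]$. Let $f$ be the density of $U/\sqrt u+Z$, whose variance is at least $V$. Put $s=f'/f$ and $\kappa=-s'$. By (\ref{mckean}) and scaling,
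\begin{equation}
-\frac{uI'(u)}{I(u)}=\frac{\int\kappa^2f}{\int\kappa f}. \label{elasticity}
\end{equation}
Let $\pi_x$ be the conditional density of $U/\sqrt u$ given $U/\sqrt u+Z=x$. These densities form an exponential family with cumulant function $\log f(x)+x^2/2$. Thus $\pi_x$ has variance $1-\kappa(x)>0$ and third central moment $-\kappa'(x)$.

We compare $f$ with $\Phi$, which is a smoothed jump. Let $\sigma=\phi/\Phi$ and $K(z)=-\sigma'(z)=\sigma(z)\{\sigma(z)+z\}$. The function $\sigma$ decreases from $\infty$ to $0$, and $K$ decreases from $1$ to $0$ with $K'<0$ (Sampford, 1953). The $N(z,1)$ distribution conditioned to be positive has variance $1-K(z)$ and third central moment $-K'(z)$.

\textit{Step 1: a bound on skewness.} Where $\kappa(x)>0$, define $z(x)$ by $K\{z(x)\}=\kappa(x)$. We show that $|z'|\le1$. This is an analogue of the third-moment bound of Bubeck and Eldan (2015), and we use the sign-change method of Karlin and Novikoff (1963).

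Take the truncated normal distribution above with $z=z(x)$, and translate it to have the mean of $\pi_x$. Call its density $\pi^*$ and its support $(y_1,\infty)$. The moments of $\pi_x$ and $\pi^*$ of orders $0$, $1$ and $2$ agree. On $(y_1,\infty)$ the ratio $\pi_x/\pi^*$ is log-concave. The subset on which it exceeds one is therefore an interval with endpoints $y_2\le y_3$, where we take $y_2=y_3=y_1$ if it is empty.

If $y_3=\infty$, then $(y-y_1)(y-y_2)(\pi_x-\pi^*)(y)$ is nonnegative and has integral zero, so $\pi_x=\pi^*$. Otherwise,
$$(y-y_1)(y-y_2)(y-y_3)\{\pi_x(y)-\pi^*(y)\}\le0\quad\text{for all }y.$$
In both cases the third moment of $\pi_x$ is at most that of $\pi^*$. The same argument applies to the reflection of $\pi_x$. Hence $|\kappa'(x)|\le-K'\{z(x)\}$, which is the claim.

The set $\{\kappa>0\}$ is open, and it is nonempty because $\int\kappa f>0$. It has no finite boundary point, since $z$ would tend to infinity there. So $0<\kappa<1$ everywhere, and (\ref{elasticity}) is less than one. Integrating over $u\in[t,1]$ gives $\mc E_T\le I(t)/I(1)\le T$.

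\textit{Step 2: an envelope for $\kappa$.} Let $x_0$ be the mode of $f$, and put $\lambda=\sigma\{z(x_0)\}$. Let $H=K\circ\sigma^{-1}$, which is increasing with values in $(0,1)$. By Step 1,
$$\left|\frac d{dx}\sigma\{z(x)\}\right|\le K\{z(x)\}=-s'(x).$$
As $s(x_0)=0$, it follows that $|\sigma\{z(x)\}-\lambda|\le|s(x)|$. In particular,
\begin{equation}
\kappa(x)\le H\{\lambda+|s(x)|\}. \label{envelope}
\end{equation}

Moreover, $\lambda\to0$ as $V\to\infty$, uniformly in $G$ and $u$. To see this, suppose $\lambda\ge2\varepsilon$. Then $\kappa\ge H(\varepsilon)$ wherever $|s|\le\varepsilon$, so $|s(x)|\ge\varepsilon$ once $|x-x_0|\ge d$, where $d=\varepsilon/H(\varepsilon)$. Since $f\le1$, we get $f(x)\le\exp\{-\varepsilon(|x-x_0|-d)\}$. This bounds the variance of $f$ in terms of $\varepsilon$ alone.

\textit{Step 3: comparison with a jump.} Work on either side of $x_0$, and use $r=|s(x)|$ as the variable, so that $dr=\kappa|dx|$. Put $F(r)=f(x)$, with $F=0$ beyond the range of $r$. By (\ref{envelope}), $(\log F)'=-r/\kappa\le-r/H(\lambda+r)$. Thus $F/F_\lambda$ is nonincreasing, where
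$$F_\lambda(r)=\exp\left\{-\int_0^r\frac{y\,dy}{H(\lambda+y)}\right\}\le e^{-r^2/2}.$$
An increasing function and a nonincreasing function have nonpositive covariance under any distribution. On each side of $x_0$, therefore,
$$\frac{\int\kappa^2f\,dx}{\int\kappa f\,dx}\le\frac{\int_0^\infty H(\lambda+r)F(r)dr}{\int_0^\infty F(r)dr}\le\frac{\int_0^\infty H(\lambda+r)F_\lambda(r)dr}{\int_0^\infty F_\lambda(r)dr}=:\gamma(\lambda).$$
The same bound then holds for the integrals over the whole line.

Monotone convergence gives $F_\lambda\to F_0$ as $\lambda\downarrow0$, and dominated convergence gives $\gamma(\lambda)\to\gamma(0)$. The substitution $r=\sigma(z)$ yields $F_0\{\sigma(z)\}=\Phi(z)$ and $\gamma(0)=\int K^2\Phi/\int K\Phi$. From $K'=\sigma(1-K)-K(\sigma+z)$ we obtain
$$\{\phi(1-K)\}'=(2K^2-K)\Phi.$$
The left side integrates to zero, so $\gamma(0)=1/2$. By Step 2, the ratio (\ref{elasticity}) is thus at most $1/2+o(1)$, uniformly in $G$ and $u\le1$. Integrating over $[t,1]$ gives $\Gamma_T^{\rm lc}(V)\le T^{1/2+o(1)}$.

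\textit{Step 4: attainment.} Let $U$ be uniform on an interval of length $M=\{12(V-1)\}^{1/2}$, and put $m=M/\sqrt u$. By symmetry,
$$I(u)=\frac2{M\sqrt u}\int_{-\infty}^{m/2}\frac{\{\phi(z)-\phi(z-m)\}^2}{\Phi(z)-\Phi(z-m)}dz.$$
For $z\le m/2$ we have $\phi(z-m)\le\phi(z)$. The ratio $\Phi(z-m)/\Phi(z)$ increases in $z$, so it is at most $1/2$ on this range when $m$ is large. The integrand is then bounded by the integrable function $2\phi^2/\Phi$, and dominated convergence gives
$$I(u)\sim\frac2{M\sqrt u}\int\frac{\phi^2}{\Phi}.$$
Hence $I(t)\to0$ and $\mc E_T\sim I(t)/I(1)\to\sqrt T$. \qed

\end{document}
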